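\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\mathsf{d}}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator{\PP}{\mathsf{P}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\title{Stable dictionary learning under arbitrary bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article studies the recovery of an overcomplete dictionary $A\in\R^{n\times K}$ from samples $Af_t+e_t$. The codes $f_t$ are random and $k$-sparse. The errors $e_t$ have mean energy $\eta^2k$ and are otherwise arbitrary. We lift the min-max form of the coding problem to one that is jointly convex in the dictionary and the codes. Rounding its solution gives $K$ atoms with mean squared error $O(\eta^2+\gamma)$ for any fixed $\gamma>0$, and the order $\eta^2$ is optimal. The running time is $K^{O_\gamma(\kappa)}$, where $\kappa=\log(K/k)/\log(1/\tau)$ and $\tau$ is a restricted isometry type constant. For random dictionaries this is polynomial up to linear sparsity if $K=O(n)$, and up to sparsity $n^{1-c}$ if $K$ is polynomial in $n$. We also prove a matching lower bound of $n^{\Omega(\kappa)}$ for statistical query algorithms, which holds even as $\eta\to0$.
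\end{abstract}

\maketitle

\section{Introduction}

A linear inverse problem (LIP) asks for a sparse vector $f$, given a matrix $A$ and an inaccurate observation $x=Af+e$. Much of its appeal rests on the stability theorem of Cand\`es, Romberg and Tao \cite{CRT}. If $A$ is a restricted isometry, then minimizing $\norm{f}_1$ subject to $\norm{x-Af}\le\epsilon$ recovers $f$ to within $O(\epsilon)$ for \emph{every} error with $\norm{e}\le\epsilon$. The error may come from quantization, from a wrong model, or from an adversary.

In \emph{dictionary learning} the matrix is unknown as well. Sheriff and Chatterjee \cite{SC19,SC20} argue that here too the natural information about the error is a bound on its size. They study
\begin{equation}\label{eq:DL}
\min_{D,\,(f_t)_t}\ \frac1T\sum_{t=1}^T\norm{f_t}_1\quad\text{subject to}\quad\norm{x_t-Df_t}\le\epsilon_t\ \text{ for every }t,
\end{equation}
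where the columns of $D$, called \emph{atoms}, have length at most one. One of their tools is the min-max form
\begin{equation}\label{eq:minmax}
\min_f\ \sup_\lambda\ \norm{f}_1+\ip{\lambda}{x}-\epsilon\norm{\lambda}-\ip{\lambda}{Df}
\end{equation}
of the inner LIP, in which the dictionary enters linearly. The product $Df$ still makes \eqref{eq:DL} nonconvex, and they treat it by alternating minimization. This leaves open whether the stability theorem has a counterpart for the dictionary. Can an efficient algorithm recover $A$, with error proportional to the noise level, when nothing but the size of the noise is known?

Existing guarantees answer different questions. The algorithms of \cite{SWW,AGM,AGMM} reach sparsity about $\sqrt n$, and those of \cite{BKS,MSS,NW} reach almost linear or linear sparsity. They treat clean samples, random noise, or noise whose effect on the moments is small. In particular, the sum-of-squares methods of Barak, Kelner and Steurer \cite{BKS} and of Ma, Shi and Steurer \cite{MSS} decompose a moment tensor of the data. Arbitrary noise destroys this tensor: a fixed error of length $\eta\sqrt k$ adds a term of norm $\eta^4k^2$ to the fourth moment, to which an atom contributes only $k/K$. Bounded noise is allowed in \cite{GJB} and \cite{GH}, but these works establish a nearby local minimum and identifiability, respectively, and do not give an efficient global algorithm. The algorithms of \cite{BT,HM} compress arbitrary data and do not recover the atoms.

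We answer the question affirmatively. Theorem \ref{thm:upper} recovers the dictionary with the optimal order of error when an adversary, who sees the dictionary and all the codes, corrupts every sample by a constant fraction of its length. To our knowledge it is the first efficient guarantee of this kind. Theorem \ref{thm:lower} shows that the exponent in its running time has the optimal order, in the sense of statistical queries. Stability therefore has a computational price. For highly overcomplete random dictionaries at sparsity $n/\operatorname{polylog}n$, the clean problem is solvable in polynomial time, whereas under vanishing adversarial noise both of our bounds are $n^{\Theta(\log n/\log\log n)}$.

Several ingredients are borrowed. Dictionaries were relaxed to mixtures of atoms in \cite{BMP}, and sum-of-squares relaxations for dictionaries appear in \cite{BKS,HM}. Certifying moments of the clean data alone is an idea from robust statistics \cite{HL,KSS}. Rounding by random contractions under a spectral constraint is due to \cite{MSS}, and lower bounds by moment matching to \cite{DKS}. The main new step is Proposition \ref{prop:rigid}. It perturbs the dual variable of \eqref{eq:minmax} from a linear function of the atom to a cubic one. This shows that relaxed codes which reproduce the samples must also have the correct third moments.

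Section \ref{sec:main} gives the model, the convex problem, the algorithm and the two theorems. Section \ref{sec:proofs} contains the proofs. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\Sph$ for the unit sphere of $\R^n$, and $\avg_t$ for $\frac1T\sum_{t=1}^T$. In the proofs, $O(\cdot)$ hides absolute constants. Running times count arithmetic operations.

\section{Formal problem statement and main results}\label{sec:main}

Let $A\in\R^{n\times K}$, $K\ge n$, have unit columns $a_1,\dots,a_K$. Let $f$ be a random vector in $[-1,1]^K$ with support $S$, and let $A_S$ consist of the columns indexed by $S$. The parameters $k\in[1,K]$, $b\in\,]0,1]$ and $\tau\in\,]0,1[$ are known, and $p\coloneqq k/K$.

\begin{assumption}\label{ass}
The pair $(A,f)$ has the following properties.
\begin{itemize}[leftmargin=*]
\item \emph{Symmetry}: the law of $f$ is invariant under sign changes of its coordinates, and $\EE|f_i|\ge bp$ for every $i$.
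\item \emph{Sparsity}: $|S|\le k$ almost surely, and $\PP(J\subset S)\le p^{|J|}$ for every set $J$.
\item \emph{Incoherence}: $|\ip{a_i}{a_j}|\le\tau$ for $i\ne j$, $\ p\norm{A}^2\le\tau$, and $\norm{A_S}^2\le1+\tau$ almost surely.
\end{itemize}
\end{assumption}

Let $f_1,\dots,f_T$ be independent copies of $f$, with supports $S_t$. We observe
\begin{equation}\label{eq:model}
x_t=Af_t+e_t,\qquad\avg_t\norm{e_t}^2\le\eta^2k,
\end{equation}
for some unknown $\eta\in[0,1]$. The errors may depend in any way on $A$ and on $f_1,\dots,f_T$. This covers the constraints in \eqref{eq:DL} whenever $\avg_t\epsilon_t^2\le\eta^2k$. Occasional large coefficients or large supports can also be counted as noise. We define
\[
\err(D,A)\coloneqq\min_\Pi\frac1K\norm{D\Pi-A}_F^2,\qquad\kappa\coloneqq\frac{\log(1/p)}{\log(1/\tau)}\ge1,
\]
where $\Pi$ ranges over signed permutation matrices. We also use the metric $\dist(v,w)\coloneqq(1-\ip{v}{w}^2)^{1/2}$ on unit vectors modulo sign, and write $\dist(v,D)$ for the distance from $v$ to the nearest atom of $D$.

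\subsection{The lifted min-max problem}
Fix an accuracy $\gamma\in\,]0,1[$, and let $q$ be a multiple of $4$ with $20\kappa/\gamma\le q\le24\kappa/\gamma$.

\begin{definition}
A \emph{pseudo-measure} is a linear functional $\nu$ on the polynomial functions of $v\in\Sph$ of degree at most $3q$, such that $\nu(g^2)\ge0$ whenever $\deg g\le3q/2$. A tuple $(\mu,\nu_1,\dots,\nu_T)$ of pseudo-measures is \emph{admissible} if $\mu(1)=K$, and $\nu_t(g^2)\le\mu(g^2)$ for every $t$ and every even polynomial $g$ with $\deg g\le3q/2$.
\end{definition}

We apply pseudo-measures entrywise to vectors and matrices. A dictionary with unit atoms $d_i$, together with codes $f_t\in[-1,1]^K$, gives the admissible tuple
\begin{equation}\label{eq:embed}
\mu=\sum_i\delta_{d_i},\qquad\nu_t=\sum_{i:\,f_{ti}\neq0}|f_{ti}|\,\delta_{\sgn(f_{ti})d_i}.
\end{equation}
For this tuple $\nu_t(1)=\norm{f_t}_1$ and $\nu_t(v)=Df_t$. Both the cost and the reconstruction have become linear. We therefore minimize
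\begin{align*}
\Phi(\nu)&\coloneqq\sup_{(\lambda_t)_t}\ \avg_t\Big[\nu_t(1)+\ip{\lambda_t}{x_t}-\frac b4\norm{\lambda_t}^2-\ip{\lambda_t}{\nu_t(v)}\Big]\\
&=\avg_t\Big[\nu_t(1)+\frac1b\norm{x_t-\nu_t(v)}^2\Big]
\end{align*}
over admissible tuples. This is a convex-concave problem in all its variables. We have replaced the term $\epsilon\norm{\lambda}$ of \eqref{eq:minmax} by a quadratic one. As a result the noise enters the analysis at second order, and its level need not be known.

\subsection{Algorithm}\label{sec:alg}
Given $x_1,\dots,x_T$, perform the following steps.
\begin{enumerate}[leftmargin=*]
\item \emph{Relax.} Minimize $\Phi$, to within $\gamma k$, over the admissible tuples with $\norm{\nu_t(vv^\top)}\le2$ for every $t$.
\item \emph{List.} For each $t$, draw $\lceil TK(4n)^{8/\gamma}\rceil$ independent standard Gaussian vectors $g$. For each of them, take a unit eigenvector $z$ of $\nu_t(\ip{g}{v}vv^\top)$ whose eigenvalue has the largest modulus, and add $\pm z$ to a list $\mathcal L$.
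\item \emph{Reweight.} Minimize $\Phi$, to within $\gamma k$, over the tuples of nonnegative measures on $\mathcal L$ with $\mu(\mathcal L)=K$ and $\nu_t(\{\pm z\})\le\mu(\{\pm z\})$ for all $t$ and $z$. Let $\bar\nu\coloneqq\avg_t\nu_t$.
\item \emph{Cluster.} Output a dictionary $D$ of $K$ vectors from $\mathcal L$ that minimizes $\int\dist(v,D)^2\,d\bar\nu$ up to an absolute constant factor.
\end{enumerate}
Steps (1) and (3) are convex programs over bounded sets given by linear matrix inequalities. Multiples of the uniform measure give strictly feasible points, so they are solvable in time polynomial in their size \cite{GLS}. Step (4) is weighted $K$-means clustering, which has a polynomial time constant factor approximation \cite{JV}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$, and for every $\gamma\in\,]0,1[$ a constant $C_\gamma$, with the following property. Suppose that Assumption \ref{ass} holds with
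\begin{equation}\label{eq:tau}
\tau\le\big(2+\log(K/k)\big)^{-C_\gamma},
\end{equation}
and let $T=K^{3q}$. Then the algorithm runs in time $K^{C\kappa/\gamma}$. For any errors satisfying \eqref{eq:model}, with probability at least $0.99$ its output satisfies
\[
\err(D,A)\le Cb^{-6}(\eta^2+\gamma).
\]
\end{theorem}

\begin{remark}
For independent uniform atoms and $2\le k\le n$, the incoherence conditions hold with high probability with $\tau=O\big(\sqrt{k\log(eK/k)/n}\big)$, provided this quantity is less than one \cite[Chapter 9]{FR}. For fixed $\gamma$ we obtain the following running times.
\begin{itemize}[leftmargin=*]
\item If $K=O(n)$ and $k\le cn$ for a small constant $c$, the time is polynomial.
\item If $K=n^{O(1)}$ and $k\le n/\operatorname{polylog}n$, the time is $n^{O(\log n/\log(n/k))}$. This is polynomial when $k\le n^{1-c}$ for a fixed $c>0$.
\end{itemize}
\end{remark}

\begin{remark}
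No estimator can improve on the order $\eta^2$. Let $I$ be a set of $\lfloor\eta^2K/2\rfloor$ indices. The error $e=-A_If_I$ has $\EE\norm{e}^2\le\eta^2k/2$, and it removes the atoms in $I$ from the data. If the atoms are independent and uniform and $\log K=o(n)$, any estimate is then almost orthogonal to all the atoms in $I$.
\end{remark}

\subsection{Optimality of the running time}
A \emph{statistical query} algorithm \cite{Kearns} accesses a random vector $x$ by adaptively choosing functions $\varphi:\R^n\to[-1,1]$. An answer to $\varphi$ is \emph{valid} if it lies within a given tolerance of $\EE\varphi(x)$. The number of queries represents time, and the inverse square of the tolerance represents the number of samples.

\begin{theorem}\label{thm:lower}
Let $d,k_0,B$ be positive integers, where $d$ is sufficiently large and $s\coloneqq d/k_0$ lies in $[\log^3d,\,d^{1/16}]$. Put
\[
n=Bd,\qquad K=Bd^3,\qquad k=Bk_0,\qquad\tau=s^{-1/4}.
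\]
There exist a dictionary $A$ and a random pair $(f,e)$ such that the following hold.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item Assumption \ref{ass} holds with $b=1$, and $\EE\norm{e}^2\le\tau^2k$. If $B=1$, then $\norm{e}^2\le\tau^2k$ almost surely.
\item Let $U$ be a uniformly random orthogonal matrix. Suppose that an algorithm makes at most $n^{\kappa/2000}$ queries of tolerance $n^{-\kappa/2000}$ to the law of $U(Af+e)$ given $U$, and outputs a dictionary $D$ of $K$ unit atoms. Then there are valid answers for which, with probability $1-o(1)$, $\ \err(D,UA)=2-o(1)$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

For $s\ge(\log d)^{5C_\gamma}$ and large $d$, these instances satisfy \eqref{eq:tau}, and $K\le n^3$. The exponents in the two theorems thus agree up to a factor depending only on $\gamma$. This holds for redundancies $K/n$ ranging from a large constant to $n^2$.

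\begin{remark}
The difficulty is caused by the noise. For $B=1$, the proof takes $A$ to be a typical dictionary of $n^3$ independent uniform atoms, and $f$ to be a uniform $k$-sparse sign vector. This $f$ can be coupled with a vector of independent coordinates so that they differ in $O(\sqrt k)$ places on average. The difference can be counted as noise, so (ii) applies to independent coefficients as well. Without noise, such a dictionary is recovered in polynomial time by overcomplete independent component analysis \cite{GVX}.
\end{remark}

\section{Theory, discussion, and proofs}\label{sec:proofs}

We begin with Theorem \ref{thm:upper}. Put $L\coloneqq24/\gamma$. If $C_\gamma$ is large, then \eqref{eq:tau} gives $q\le L\kappa\le L\log(1/p)$, and hence
\begin{equation}\label{eq:small}
1/K\le p\le\tau\le\gamma/100,\qquad4q^2\tau^{1/L}\le1,\qquad\tau^{q/20}\le p\le\tau^{q/L}.
\end{equation}
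Since $\err(D,A)\le2$, we may assume that $b^{-6}(\eta^2+\gamma)$ is less than a small absolute constant. In particular $bp\ge K^{-2}$.

We split each code by soft thresholding:
\[
f=\tilde f+\tfrac b2\zeta,\qquad\zeta_i\coloneqq\sgn(f_i)\min\{1,2|f_i|/b\}.
\]
Both $\zeta$ and $\tilde f$ lie in $[-1,1]^K$ and are supported in $S$. Moreover $\zeta_i\tilde f_i=|\tilde f_i|$, and $\EE|\tilde f_i|\ge bp-bp/2=bp/2$. The vector $A\zeta_t$ will serve as the dual variable of sample $t$. Throughout, $u_i$ denotes the polynomial $\ip{a_i}{v}$.

\subsubsection*{A cubic dual variable}
Write $g\preceq_jh$ if $h-g$ agrees on $\Sph$ with a sum of squares of polynomials of degree at most $j/2$. We omit the index when $j=3q$. Pseudo-measures preserve $\preceq$. We use three standard rules.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item If $0\preceq_jg\preceq_j\alpha$ and $0\preceq_{j'}g'\preceq_{j'}\alpha'$ for constants $\alpha,\alpha'$, then $0\preceq_{j+j'}gg'\preceq_{j+j'}\alpha\alpha'$. Indeed, $\alpha\alpha'-gg'=\alpha'(\alpha-g)+g(\alpha'-g')$.
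\item If $j$ is even and a polynomial $\psi$ of degree at most $j$ is nonnegative on $[-1,1]$, then $0\preceq_j\psi(u_i)$. This follows from the Markov--Luk\'acs representation $\psi(u)=\psi_0(u)^2+(1-u^2)\psi_1(u)^2$ and the identity $1-u_i^2=\norm{v-u_ia_i}^2$.
\item For any index set $J$, we have $\sum_{i\in J}u_i^{2l}\preceq_{2l}\norm{(\ip{a_i}{a_j}^l)_{i,j\in J}}$. Indeed, the left side is a quadratic form in the unit vector $v^{\otimes l}$, and the right side is its norm.
\end{enumerate}

\begin{lemma}\label{lem:moment}
Let $w\in[-1,1]^K$ and $\beta_i\coloneqq u_i+\frac{w_i}4(u_i-u_i^3)$. Then $\beta_i^2\preceq_61$, and
\[
\EE\Big(\sum_i\zeta_i\beta_i\Big)^q\preceq5p.
\]
\end{lemma}

\begin{proof}
By convexity, $1+(1-y)/4\le y^{-1/4}$ for $y>0$. Hence, as functions of $u_i\in[-1,1]$, we have $|\beta_i|\le|u_i|^{1/2}\le1$ and $\beta_i^2\le2u_i^2$. The first assertion follows from (S2).

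For even $j\le q$, let $W_j\coloneqq p\sum_i\beta_i^j$. We claim that
\begin{equation}\label{eq:block}
W_j\preceq_{3j}2\max\{p,\tau^{j/10}\}.
\end{equation}
For $j\le10$, (S2) and (S3) bound $W_j$ by $2p\norm{A}^2\le2\tau$. For $j\ge12$, put $l=\lfloor j/4\rfloor$, so that $\beta_i^j\le u_i^{2l}$. By (S2), (S3) and Gershgorin's theorem, $W_j$ is bounded by
\[
p+p\max_i\sum_{i'\ne i}|\ip{a_i}{a_{i'}}|^l\le p+p\,\tau^{l-2}\norm{A}^2\le p+\tau^{l-1}.
\]
Since $l-1\ge j/10$, this proves \eqref{eq:block}.

Now expand the $q$-th power. By symmetry, $\EE\zeta_{i_1}\cdots\zeta_{i_q}$ vanishes unless every index occurs an even number of times. In that case it lies in $[0,p^r]$, where $r$ is the number of distinct indices, and $\beta_{i_1}\cdots\beta_{i_q}$ is a square. Group the positions with equal indices into blocks. Allowing different blocks to share an index only adds squares, so
\[
\EE\Big(\sum_i\zeta_i\beta_i\Big)^q\preceq\sum_\pi\prod_{J\in\pi}W_{|J|},
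\]
where $\pi$ ranges over the partitions of $\{1,\dots,q\}$ into blocks of even size. We bound each product using \eqref{eq:block}, (S1) and \eqref{eq:small}.

The partitions in which every block has $\tau^{|J|/10}\ge p$ contribute at most
\[
q^q2^q\tau^{q/10}=(2q\tau^{1/20})^q\,\tau^{q/20}\le p.
\]
Every other partition has a block whose bound is $2p$. If $r$ positions lie outside this block, they can be chosen and partitioned in at most $q^{2r}$ ways. Each of their blocks $J$ has bound at most $(2\tau^{1/L})^{|J|}$. These partitions therefore contribute at most $2p\sum_{r\ge0}(2q^2\tau^{1/L})^r\le4p$.
\end{proof}

Consider the random variables $\zeta_{i_1}\cdots\zeta_{i_q}$, $\zeta_i^2$, $\zeta_i\tilde f_j$ and $\tilde f_i\tilde f_j$. There are at most $4K^q$ of them, and they take values in $[-1,1]$. Since $T=K^{3q}$, Hoeffding's inequality shows that, with probability at least $0.999$, all their empirical means are within $K^{-q-1}$ of their expectations. This event does not involve the noise, and we condition on it. Writing $\alpha_i\coloneqq\avg_t|\tilde f_{ti}|$, we obtain
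\begin{equation}\label{eq:emp}
\begin{gathered}
bp/2-K^{-q}\le\alpha_i\le2p,\qquad\avg_t\zeta_{ti}^2\le2p,\qquad\norm{\avg_t\tilde f_t\tilde f_t^\top}\le2p,\\
|\avg_t\zeta_{ti}\tilde f_{tj}|\le K^{-q-1}\quad\text{for }i\ne j.
\end{gathered}
\end{equation}

Split a product $\beta_{i_1}\cdots\beta_{i_q}$ into two halves $g,g'$. By (S1), $\pm2gg'\preceq g^2+g'^2\preceq2$, so $|\mu(gg')|\le K$ whenever $\mu(1)=K$. Lemma \ref{lem:moment} now gives, simultaneously for every $w$ and every such pseudo-measure $\mu$,
\begin{equation}\label{eq:empmoment}
\avg_t\mu(h_t^q)\le5pK+K^qK^{-q-1}K\le6k,\qquad\text{where }h_t\coloneqq\sum_i\zeta_{ti}\beta_i.
\end{equation}

\subsubsection*{Structure of near-optimal tuples}
Let $y_t\coloneqq\nu_t(v)-A\tilde f_t$. Then $x_t-\nu_t(v)=\frac b2A\zeta_t+(e_t-y_t)$. Expanding the square shows that $\Phi(\nu)$ differs from
\[
\Psi(\nu)\coloneqq\avg_t\Big[\nu_t\big(1-\ip{A\zeta_t}{v}\big)+\frac1b\norm{e_t-y_t}^2\Big]
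\]
by a quantity that does not depend on $\nu$. Steps (1) and (3) therefore minimize $\Psi$ to within $\gamma k$.

\begin{lemma}\label{lem:compare}
Let $\hat A$ have unit columns $\hat a_1,\dots,\hat a_K$. The tuple \eqref{eq:embed} formed from $\hat A$ and the codes $\tilde f_t$ satisfies
\[
\Psi(\nu)\le b^{-1}\big(2\eta^2k+5p\norm{\hat A-A}_F^2\big)+\gamma k.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:emp}, the first part of $\Psi$ is at most
\[
\sum_i\alpha_i(1-\ip{a_i}{\hat a_i})+K^{1-q}\le p\norm{\hat A-A}_F^2+\gamma k.
\]
Also $y_t=(\hat A-A)\tilde f_t$, so $\avg_t\norm{y_t}^2\le2p\norm{\hat A-A}_F^2$. It remains to use $\norm{e_t-y_t}^2\le2\norm{e_t}^2+2\norm{y_t}^2$.
\end{proof}

\begin{proposition}\label{prop:rigid}
Suppose that an admissible tuple satisfies $\Psi(\nu)\le\rho k$, where $\eta^2+\gamma\le\rho\le1$. Put $m_i\coloneqq\avg_t\zeta_{ti}\nu_t(u_i^3)$. Then:
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
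\item $m_i\ge bp/4$ for all but $O(\rho K/b^2)$ indices $i$;
\item $\avg_t\nu_t\big(1+\tau-\sum_i\zeta_{ti}u_i^3\big)\le O(\rho k)$;
\item $\avg_t\sum_{i\in S_t}\nu_t(u_i^2-u_i^4)\le O(\rho k)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $c\coloneqq\avg_t\nu_t(1)$ and $\ell_i\coloneqq\avg_t\zeta_{ti}\nu_t(u_i)$. Since $b\le1$, the hypothesis gives
\begin{equation}\label{eq:hyp}
c-\sum_i\ell_i+\avg_t\norm{e_t-y_t}^2\le\rho k.
\end{equation}
Choose $w_i=\sgn(\ell_i-m_i)$ in \eqref{eq:empmoment}. The univariate polynomial $1+z^q/q-z$ is nonnegative, and hence a sum of squares. The polynomial $h_t^{q/2}$ is even. Admissibility therefore gives $\nu_t(h_t)\le\nu_t(1)+\mu(h_t^q)/q$. Averaging over $t$, we get
\[
\sum_i\ell_i+\frac14\sum_i|\ell_i-m_i|\le c+\frac{6k}q\le c+\rho k.
\]
Adding \eqref{eq:hyp} yields
\[
\frac14\sum_i|\ell_i-m_i|+\avg_t\norm{e_t-y_t}^2\le2\rho k.
\]
Consequently
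\begin{equation}\label{eq:three}
\sum_i|\ell_i-m_i|\le8\rho k,\qquad\avg_t\norm{y_t}^2\le6\rho k,\qquad c-\sum_im_i\le9\rho k.
\end{equation}

Let $r_i\coloneqq\avg_t\zeta_{ti}\ip{a_i}{y_t}$. By \eqref{eq:emp}, we have $|\ell_i-\alpha_i-r_i|\le K^{-q}$. By the Cauchy--Schwarz inequality and $\norm{A_{S_t}}^2\le2$,
\[
\sum_ir_i^2\le2p\,\avg_t\sum_{i\in S_t}\ip{a_i}{y_t}^2\le24p\rho k.
\]
If $m_i<bp/4$, then $|r_i|$ or $|\ell_i-m_i|$ exceeds $bp/10$. This proves (i). We also get $\sum_i|r_i|\le5k$, so \eqref{eq:hyp} gives $c=O(k)$. Assertion (ii) now follows from \eqref{eq:three} and $\tau\le\rho$.

Finally, for $|\zeta|\le1$ we have
\[
2(u^2-\zeta u^3)-(u^2-u^4)=u^2\big((u-\zeta)^2+1-\zeta^2\big),
\]
which is a sum of squares. Also $\sum_{i\in S_t}u_i^2\preceq1+\tau$ by (S3). Thus (ii) implies (iii).
\end{proof}

\subsubsection*{Rounding}
The next lemma adapts the random contraction argument of \cite{MSS}. We will apply it to the relaxed code of a single sample.

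\begin{lemma}\label{lem:round}
Let $\nu$ be a pseudo-measure with $\norm{\nu(vv^\top)}\le2$. Let $a\in\Sph$ and $u=\ip{a}{v}$. For a standard Gaussian vector $g$, let $z$ be a unit eigenvector of $M(g)\coloneqq\nu(\ip{g}{v}vv^\top)$ whose eigenvalue has the largest modulus. With probability at least $\frac12(4n)^{-8/\gamma}$,
\[
\nu(u^3)^2\,\dist(a,z)^2\le64\,\nu(u^2-u^4)+8\gamma.
\]
\end{lemma}

\begin{proof}
Put $\Delta=\nu(u^2-u^4)$, and let $y$ be a unit vector. Pseudo-measures satisfy the Cauchy--Schwarz inequality. Since $\ip{y}{v-ua}^2\preceq_21-u^2$ and $\nu(\ip{y}{v+ua}^2)\le8$, we get
\[
\big|y^\top\big(M(a)-\nu(u^3)aa^\top\big)y\big|=\big|\nu\big(u\ip{y}{v-ua}\cdot\ip{y}{v+ua}\big)\big|\le\sqrt{8\Delta}.
\]
For any matrix $H$, we have $\norm{Hv}^2-(v^\top Hv)^2=\norm{Hv-(v^\top Hv)v}^2$ on $\Sph$. Hence
\[
\ip{M(y)}{H}\le\nu(\ip{y}{v}^2)^{1/2}\,\nu(\norm{Hv}^2)^{1/2}\le2\norm{H}_F,
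\]
that is, $\norm{M(y)}_F\le2$. Let $(o_j)_j$ be an orthonormal basis of $a^\perp$. Since $M(o_j)y=M(y)o_j$, it follows that $\norm{\sum_jM(o_j)^2}\le4$.

Write $g=\xi a+g'$ with $g'\perp a$, and let $R=\sqrt{8\log(4n)}$. The tail bound for matrix Gaussian series \cite[Section 4]{Tropp} gives $\PP(\norm{M(g')}\ge R)\le2ne^{-R^2/8}=1/2$. Independently, $\xi\ge R/\sqrt\gamma$ with probability at least $e^{-R^2/\gamma}=(4n)^{-8/\gamma}$. If $\norm{M(g')}<R$ and $\xi\ge R/\sqrt\gamma$, then
\[
M(g)/\xi=\nu(u^3)aa^\top+E,\qquad\norm{E}\le\sqrt{8\Delta}+\sqrt\gamma.
\]
The eigenvalue $\theta$ of this matrix at $z$ satisfies $|\theta|\ge|\nu(u^3)|-\norm{E}$. Projecting the eigenvector equation onto $a^\perp$ gives $|\theta|\,\dist(a,z)\le\norm{E}$. Therefore $|\nu(u^3)|\,\dist(a,z)\le2\norm{E}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Both convex programs and the list have size $K^{O(q)}$, which gives the running time.

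\emph{The list approximates the dictionary.} The tuple of Lemma \ref{lem:compare} with $\hat A=A$ is feasible in Step (1), because $\norm{A_{S_t}}^2\le2$. Proposition \ref{prop:rigid} therefore applies to the solution of Step (1), with $\rho_1\coloneqq2(\eta^2+\gamma)/b$.

Let $\hat a_i$ be a point of $\mathcal L$ nearest to $a_i$. By Lemma \ref{lem:round}, except with probability $TKe^{-TK/2}$, we have for all $t$ and $i$
\[
\nu_t(u_i^3)^2\,\dist(a_i,\hat a_i)^2\le64\,\nu_t(u_i^2-u_i^4)+8\gamma.
\]
The Cauchy--Schwarz inequality gives $m_i^2\le2p\,\avg_t\mathbf 1_{\{i\in S_t\}}\nu_t(u_i^3)^2$. Together with (iii) and $|S_t|\le k$, this yields $\sum_im_i^2\,\dist(a_i,\hat a_i)^2=O(p\rho_1k)$. The list is symmetric, so (i) gives
\[
\norm{\hat A-A}_F^2\le2\sum_i\dist(a_i,\hat a_i)^2=O(\rho_1K/b^2).
\]

\emph{The new weights concentrate near the atoms.} The tuple of Lemma \ref{lem:compare} for this $\hat A$ is feasible in Step (3), and every feasible tuple of that step is admissible. Proposition \ref{prop:rigid} thus applies to the solution of Step (3), with
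\[
\rho_2\coloneqq\rho_1+\frac{5\norm{\hat A-A}_F^2}{bK}=O\big(b^{-4}(\eta^2+\gamma)\big).
\]
From now on $\nu_t$ and $m_i$ refer to this solution, which consists of actual measures. For every $v\in\Sph$,
\[
1+\tau-\sum_i\zeta_{ti}u_i^3\ge(1+\tau)\big(1-\max_i|u_i|\big)\ge\tfrac12\dist(v,A)^2.
\]
By (ii), $\int\dist(v,A)^2\,d\bar\nu=O(\rho_2k)$. For $v\in\mathcal L$ we have $\dist(v,\hat A)\le2\dist(v,A)$. The output of Step (4) therefore satisfies $\int\dist(v,D)^2\,d\bar\nu=O(\rho_2k)$.

\emph{The output approximates the dictionary.} The triangle inequality gives $\dist(a_i,D)^2\le2(1-u_i^2)+2\dist(v,D)^2$ for every $v$. Since $\zeta_{ti}u_i^3\le\mathbf 1_{\{i\in S_t\}}u_i^2$, we get
\[
m_i\,\dist(a_i,D)^2\le2\avg_t\mathbf 1_{\{i\in S_t\}}\int\big(u_i^2-u_i^4+u_i^2\,\dist(v,D)^2\big)\,d\nu_t.
\]
The right sides are nonnegative. By (iii) and $\sum_{i\in S_t}u_i^2\le2$, their sum is $O(\rho_2k)$. Now (i) gives $\sum_i\dist(a_i,D)^2=O(\rho_2K/b^2)$.

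Distinct atoms of $A$ are more than $2/3$ apart. Those with $\dist(a_i,D)<1/3$ therefore have distinct nearest atoms in $D$. Match these pairs, match the remaining atoms arbitrarily, and choose the best signs. This gives
\[
\err(D,A)\le\frac{18}K\sum_i\dist(a_i,D)^2=O\big(b^{-6}(\eta^2+\gamma)\big).\qedhere
\]
\end{proof}

\subsubsection*{Noise that erases moments}
A random unit vector is an \emph{$m$-design} if it has the same moments of degree at most $m$ as the uniform distribution on its sphere. We will show that a small perturbation turns the samples into a design.

We recall three facts about the unit sphere of $\R^N$, $N\ge3$, with its uniform probability measure. For the first two see \cite[Chapter 2]{AH}. The third is a consequence of Beckner's inequality \cite{Beckner}.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item The spherical harmonics of degree $l$ form a space of dimension at most $N^l$. Averaging a function over $\{\theta':\ip{\theta}{\theta'}=r\}$ multiplies this space by $P_l(r)$, where $P_l$ is the Gegenbauer polynomial with $P_l(1)=1$. The function $P_l(\ip{\cdot}{\theta'})$ is itself a harmonic of degree $l$.
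\item Laplace's formula gives $|P_l(r)|\le\EE(r^2+(1-r^2)Z^2)^{l/2}$, where $Z$ is a coordinate of a uniform unit vector in $\R^{N-1}$. This bound is nonincreasing in $l$.
\item A polynomial $\phi$ of degree at most $m$ satisfies $\norm{\phi}_{L^8}\le7^{m/2}\norm{\phi}_{L^2}$.
\end{enumerate}

Let $d,k_0,s$ be as in Theorem \ref{thm:lower}, and put $m\coloneqq2\lfloor\log d/(16\log s)\rfloor$. Then $m\ge2$, $\ m=o(\log d)$ and $s^{4m}\le\sqrt d$.

\begin{lemma}\label{lem:design}
Let $f$ be uniform among the vectors in $\{0,\pm1\}^{d^3}$ with $k_0$ nonzero entries. For large $d$ there is a matrix $A_0\in\R^{d\times d^3}$ with unit columns such that:
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item $\norm{A_0}\le3d$, and every submatrix of $k_0$ columns has singular values $1+O(s^{-1/3})$;
\item $f$ can be coupled with an $m$-design $\Theta$ so that $\norm{\sqrt{k_0}\,\Theta-A_0f}=O(s^{-1/3}\sqrt{k_0})$ almost surely.
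\end{enumerate}
\end{lemma}

\begin{proof}
Let $G\in\R^{d\times d^3}$ have independent $N(0,1/d)$ entries. With probability $1-o(1)$, we have $\norm{G}\le2d$, and every submatrix of $k_0$ columns has singular values $1+O(\sqrt{\log d/s})=1+O(s^{-1/3})$ \cite[Chapter 9]{FR}. Normalizing the columns of $G$ then gives a matrix $A_0$ satisfying (i). Moreover, $\theta_0\coloneqq Gf/\norm{Gf}$ satisfies the distance bound in (ii).

\emph{The vector $\theta_0$ is close to a design.} Let $\chi^2\coloneqq\sum_Y(\EE_fY(\theta_0))^2$, where $Y$ runs over orthonormal bases of the harmonics of degrees $1,\dots,4m$. Then
\begin{equation}\label{eq:chi}
\Big|\EE_fQ(\theta_0)-\int Q\Big|\le\chi\norm{Q}_{L^2}\qquad\text{whenever }\deg Q\le4m.
\end{equation}
Let $f'$ be an independent copy of $f$, and let $I$ be the size of the intersection of the two supports. Given $f$ and $f'$, the vectors $Gf$ and $Gf'$ are jointly Gaussian, with coordinatewise correlation at most $I/k_0$ in modulus. If $Y$ has degree $l$, then $y\mapsto Y(y/\norm{y})$ is orthogonal in Gaussian space to all polynomials of degree less than $l$. Its Hermite expansion therefore bounds the correlation of its values at $Gf$ and $Gf'$ by $(I/k_0)^l$.

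We have $\PP(I\ge j)\le(k_0^2/d^3)^j\le d^{-j}$ and $j^l\le2^{(j-1)l}$. Hence $\EE I^l\le2/d$ for $1\le l\le4m$, and
\[
\EE_G\chi^2\le\sum_{l=1}^{4m}d^l\,\EE(I/k_0)^l\le\frac2d\sum_{l=1}^{4m}s^l\le4d^{-1/2}.
\]
Thus $\chi\le d^{-1/5}$ with probability $1-o(1)$. Fix a matrix $G$ with all these properties.

\emph{A small perturbation changes every polynomial appreciably.} Let $\sigma=d^{-1/20}$. Given $f$, let $\theta_1$ be uniform among the unit vectors with $\ip{\theta_0}{\theta_1}=\sqrt{1-\sigma^2}$. Then $\norm{\theta_1-\theta_0}\le2\sigma\le2s^{-1/3}$. Let $\phi$ be a polynomial of degree at most $m$ with $\int\phi=0$ and $\norm{\phi}_{L^2}=1$, and put $X=\phi(\theta_0)-\phi(\theta_1)$.

By (H1), $\EE[X^j\mid\theta_0]=Q_j(\theta_0)$ for a polynomial $Q_j$ of degree at most $jm$. By (H3) and Jensen's inequality, $\norm{Q_j}_{L^2}\le(2\cdot7^{m/2})^j=d^{o(1)}$ for $j=2,4$. By (H2), $P_l(\sqrt{1-\sigma^2})\le1-\sigma^2/4$ for all $l\ge1$, so $\int Q_2\ge\sigma^2/2$. Now \eqref{eq:chi} gives $\EE X^2\ge\sigma^2/4$ and $\EE X^4\le d^{o(1)}$. By H\"older's inequality, uniformly in $\phi$,
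\[
\EE|X|\ge\frac{(\EE X^2)^{3/2}}{(\EE X^4)^{1/2}}\ge d^{-3/20-o(1)}>2\chi.
\]
Also $|\EE\phi(\theta_0)|\le\chi$ and $|\EE\phi(\theta_1)|\le\chi$, by \eqref{eq:chi} and (H1). Hence
\begin{equation}\label{eq:sep}
\EE\max\{\phi(\theta_0),\phi(\theta_1)\}\ge-\chi+\tfrac12\EE|X|>0.
\end{equation}

\emph{Separation.} Consider all randomized rules that choose $\Theta\in\{\theta_0,\theta_1\}$. Their vectors $(\EE Y(\Theta))_Y$, indexed by the basis harmonics of degrees $1,\dots,m$, form a convex set. If this set did not contain $0$, some $\phi$ as above would satisfy $\EE\phi(\Theta)\le0$ for every rule. By \eqref{eq:sep}, the rule that picks the larger value of $\phi$ violates this. Some rule therefore produces an $m$-design.
\end{proof}

\begin{lemma}\label{lem:sq}
Let $\Theta$ be an $m$-design in $\R^n$ with $m$ even, and let $U$ be a uniformly random orthogonal matrix. For every measurable $\varphi:\Sph\to[-1,1]$,
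\[
\EE_U\Big(\EE_\Theta\varphi(U\Theta)-\int\varphi\Big)^2\le\Big(\frac{2m}{n-1}\Big)^{m/2}.
\]
\end{lemma}

\begin{proof}
Let $\varphi_l$ be the component of $\varphi$ of degree $l$. Let $\Theta'$ be an independent copy of $\Theta$, and put $r=\ip{\Theta}{\Theta'}$. By (H1), the left side equals $\sum_{l\ge1}\norm{\varphi_l}_{L^2}^2\,\EE P_l(r)$, and the terms with $l\le m$ vanish. For $l>m$, (H2) gives $|\EE P_l(r)|\le\EE(r^2+Z^2)^{m/2}$. Since $\Theta$ is a design, $\EE r^m$ has the same value as for uniform vectors, which is at most $(m/n)^{m/2}$. Likewise $\EE Z^m\le(m/(n-1))^{m/2}$. Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $A$ be block diagonal with $B$ copies of the matrix $A_0$ of Lemma \ref{lem:design}. Take $B$ independent copies $(f^j,\Theta^j)$ of the coupling in that lemma, and let $f=(f^1,\dots,f^B)$. Assumption \ref{ass} holds for large $d$, because $p\norm{A}^2\le9/s$ and $s^{-1/3}=o(\tau)$.

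Let $\omega_1,\dots,\omega_B$ be the lengths of the $B$ blocks of an independent uniform unit vector in $\R^n$. Define
\[
\Theta\coloneqq(\omega_1\Theta^1,\dots,\omega_B\Theta^B),\qquad e\coloneqq\sqrt k\,\Theta-Af.
\]
Replacing the $\Theta^j$ one at a time by uniform vectors does not change the moments of degree at most $m$. Thus $\Theta$ is an $m$-design. Each $\omega_j^2$ has a beta distribution with mean $1/B$ and variance at most $2/(Bn)$, so
\[
\EE\sum_j(\omega_j-B^{-1/2})^2\le B\sum_j\EE(\omega_j^2-1/B)^2\le2/d.
\]
When $B=1$ the sum on the left vanishes identically. Since
\[
\norm{e}^2\le2k\sum_j(\omega_j-B^{-1/2})^2+O(s^{-2/3}k),
\]
assertion (i) follows.

For (ii), note that $\kappa=4+8\log d/\log s\le144m$, so $n^{\kappa/2000}\le n^{m/12}$. For large $d$, the bound in Lemma \ref{lem:sq} is at most $n^{-m/3}$. Run the algorithm, answering each query by its mean over the sphere of radius $\sqrt k$. The queries and the output $D$ are then independent of $U$. By Chebyshev's inequality, each answer is invalid with probability at most $n^{-m/6}$. All the answers are therefore valid with probability at least $1-n^{-m/12}$.

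Finally, $K\le n^3$ and $D$ is independent of $U$. With probability $1-o(1)$, all inner products between atoms of $D$ and atoms of $UA$ are thus at most $n^{-1/4}$ in modulus. On this event $\err(D,UA)=2-o(1)$.
\end{proof}

\section{Conclusion}

A dictionary can be recovered under the same kind of noise assumption as a sparse vector, with error proportional to the noise level. The method is a convex-concave lifting of the min-max form of the coding problem. The exponent of its running time is of order $\log(K/k)/\log(1/\tau)$, and statistical query algorithms cannot achieve a smaller order.

The results have three limitations. The exponent grows with $1/\gamma$, so the algorithm establishes tractability and is not a practical method. The coefficients must have symmetric signs. The lower bound concerns statistical queries, and it remains open whether it extends to all algorithms under a standard hardness assumption.

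\begin{thebibliography}{99}

\bibitem{AGMM} S. Arora, R. Ge, T. Ma and A. Moitra, Simple, efficient, and neural algorithms for sparse coding, \emph{COLT}, 2015.

\bibitem{AGM} S. Arora, R. Ge and A. Moitra, New algorithms for learning incoherent and overcomplete dictionaries, \emph{COLT}, 2014.

\bibitem{AH} K. Atkinson and W. Han, \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}, Springer, 2012.

\bibitem{BMP} F. Bach, J. Mairal and J. Ponce, Convex sparse matrix factorizations, arXiv:0812.1869, 2008.

\bibitem{BKS} B. Barak, J. Kelner and D. Steurer, Dictionary learning and tensor decomposition via the sum-of-squares method, \emph{STOC}, 2015.

\bibitem{Beckner} W. Beckner, Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$, \emph{Proc. Natl. Acad. Sci. USA} 89 (1992).

\bibitem{BT} A. Bhaskara and W. M. Tai, Approximate guarantees for dictionary learning, \emph{COLT}, 2019.

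\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao, Stable signal recovery from incomplete and inaccurate measurements, \emph{Comm. Pure Appl. Math.} 59 (2006).

\bibitem{DKS} I. Diakonikolas, D. Kane and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, \emph{FOCS}, 2017.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{GH} C. Garfinkle and C. Hillar, On the uniqueness and stability of dictionaries for sparse representation of noisy signals, \emph{IEEE Trans. Signal Process.} 67 (2019).

\bibitem{GVX} N. Goyal, S. Vempala and Y. Xiao, Fourier PCA and robust tensor decomposition, \emph{STOC}, 2014.

\bibitem{GJB} R. Gribonval, R. Jenatton and F. Bach, Sparse and spurious: dictionary learning with noise and outliers, \emph{IEEE Trans. Inform. Theory} 61 (2015).

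\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, 2nd ed., Springer, 1993.

\bibitem{HM} E. Hazan and T. Ma, A non-generative framework and convex relaxations for unsupervised learning, \emph{NIPS}, 2016.

\bibitem{HL} S. Hopkins and J. Li, Mixture models, robustness, and sum of squares proofs, \emph{STOC}, 2018.

\bibitem{JV} K. Jain and V. Vazirani, Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation, \emph{J. ACM} 48 (2001).

\bibitem{Kearns} M. Kearns, Efficient noise-tolerant learning from statistical queries, \emph{J. ACM} 45 (1998).

\bibitem{KSS} P. Kothari, J. Steinhardt and D. Steurer, Robust moment estimation and improved clustering via sum of squares, \emph{STOC}, 2018.

\bibitem{MSS} T. Ma, J. Shi and D. Steurer, Polynomial-time tensor decompositions with sum-of-squares, \emph{FOCS}, 2016.

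\bibitem{NW} A. Novikov and S. White, Dictionary learning for the almost-linear sparsity regime, \emph{ALT}, 2023.

\bibitem{SC19} M. R. Sheriff and D. Chatterjee, Dictionary learning with almost sure error constraints, arXiv:1910.08828, 2019.

\bibitem{SC20} M. R. Sheriff and D. Chatterjee, Novel min-max reformulations of linear inverse problems, arXiv:2007.02448, 2020.

\bibitem{SWW} D. Spielman, H. Wang and J. Wright, Exact recovery of sparsely-used dictionaries, \emph{COLT}, 2012.

\bibitem{Tropp} J. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).

\end{thebibliography}

\end{document}
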